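\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\e}{\mathrm{e}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\spn}{span}

\title[The Exact Linear Rate of Sharp Nonsmooth Convex Optimization]{The Exact Linear Rate of Sharp Nonsmooth Convex Optimization via Geometric Smoothing and Constant Momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}

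\begin{document}

\begin{abstract}
We study the minimization of $F=f+h$, where $f$ is convex and $L$-Lipschitz, $h$ is closed and convex, and both are accessed through proximal operators. We assume that $F$ is sharp: its optimality gap is at least $\alpha$ times the distance to the solution set. We prove that the best dimension-free linear rate for this class is exactly $\rho=(L-\alpha)/(L+\alpha)$, the Chebyshev rate for linear equations. It is attained, globally and without restarts, by a method whose smoothing parameter shrinks by the momentum factor at every iteration. After $N$ iterations the relative error is $\mathcal O(N\rho^N)$, and no method, even a randomized one, can guarantee less than $\rho^N$. On ill-conditioned problems, the guarantees obtained by restarting the standard methods require about $2\e\approx5.4$ times as many iterations, or more. The rate $\rho$ remains attainable when $\alpha$ and $L$ are unknown, and when $f$ is composed with a matrix. These results replace the local linear convergence theorem of Rahimi Baghbadorani, Grammatico and Mohajerin Esfahani, which has no explicit rate and which, as we show, can fail under its stated hypothesis.
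\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Many estimation and control problems combine a nonsmooth loss with a nonsmooth regularizer or a constraint. Their objectives often have a kink at the solution, and a well-designed first-order method can use this kink to converge linearly. This paper determines how fast that convergence can be.

\textbf{Motivating example.} Robust sparse regression solves
\begin{equation}\label{eq:lasso}
\min_{x\in\R^n}\ \|Ax-c\|_1+\lambda\|x\|_1,\qquad A\in\R^{m\times n}.
\end{equation}
The objective is neither smooth nor strongly convex, and it may have many minimizers. Being polyhedral, it does grow linearly with the distance to the set of minimizers \cite{BF93}. The residual $\|Ax-c\|_2$ of a consistent linear system has the same property, and for that problem the optimal rate is classical \cite{Nem92}. We ask whether problems such as \eqref{eq:lasso} are harder than linear systems with the same conditioning.

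We work with the general problem
\begin{equation}\label{eq:problem}
F^\star=\min_{x\in\R^n}F(x),\qquad F=f+h.
\end{equation}
Throughout, $f:\R^n\to\R$ is convex and $L$-Lipschitz, $h:\R^n\to\R\cup\{+\infty\}$ is proper, closed and convex, and the solution set $X^\star$ is nonempty. We call $F$ \emph{$\alpha$-sharp} if
\begin{equation}\label{eq:sharp}
F(x)-F^\star\ \ge\ \alpha\dist(x,X^\star)\qquad\text{for all }x\in\R^n.
\end{equation}

Without \eqref{eq:sharp}, smoothing \cite{Nes05,TD17} and primal-dual splitting \cite{CP11} reach accuracy $\varepsilon$ in $\mathcal O(1/\varepsilon)$ iterations. Our starting point is the work of Rahimi Baghbadorani, Grammatico and Mohajerin Esfahani \cite{RGM25}, who proposed to tie a geometrically decreasing smoothing parameter to the momentum. They state that the resulting single-loop method converges linearly, at an unspecified rate, near a solution at which $f$ is ``$\infty$-locally strongly convex''. They present this hypothesis as a close relative of sharpness.

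The strongest quantitative guarantees we know under \eqref{eq:sharp} come from restarts. Restarted smoothing reduces an initial gap $\Delta$ to $\varepsilon$ in $\mathcal O((L/\alpha)\log(\Delta/\varepsilon))$ iterations \cite{GPS12,XYLY16}, and related bounds hold for restarted primal-dual methods \cite{AHLL23,ACN23}. Much recent work removes the need to know the growth constants, with restarts \cite{RdA20,RG22,ACN23,WG26} or by other adaptive mechanisms \cite{JTZ26,KVDG26}. The optimality claims in this literature hold at best up to a constant factor in the iteration count. For a linearly convergent method that factor sits in the exponent of the error, so these results do not identify the optimal rate. Table~\ref{tab} compares the constants.

\begin{table}[t]
\centering\small
\caption{Iteration bounds for sharp problems, as multiples of $(L/\alpha)\log(\Delta/\varepsilon)$, when $\varepsilon\to0$ and then $\alpha/L\to0$. The restart constants are derived in Section~\ref{sec:restart}.}\label{tab}
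\begin{tabular}{lccc}
\toprule
Algorithm & Restarts & Linear convergence & Constant\\
\midrule
Coupled smoothing \cite{RGM25} & no & local (see Proposition~\ref{prop:counter}) & not given\\
Homotopy smoothing \cite{XYLY16} & yes & global & $2\e$\\
Adaptive smoothing \cite{TD17}, restarted & yes & global & $\sqrt3\,\e$\\
Chambolle--Pock \cite{CP11}, restarted & yes & global & $\e$\\
\midrule
Algorithm~\ref{alg:main} (Theorem~\ref{thm:upper}) & no & global & $1/2$\\
Lower bound for all methods (Theorem~\ref{thm:minimax}) & & & $1/2$\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Contributions.} Let $0<\alpha<L$ and put
\begin{equation}\label{eq:rho}
q=\frac{\alpha}{L},\qquad \rho=\frac{1-q}{1+q}.
\end{equation}
\begin{enumerate}[label=(\roman*),leftmargin=8mm,itemsep=1mm]
\item \textbf{Global linear convergence.} We give a single-loop method that converges at the rate of its momentum factor $\beta$, for every $\beta\in(\rho,1)$. The starting point may be any point of $\dom h$, provided the initial smoothing is large enough. With tuned parameters, the error after $N$ iterations is at most $2\e\,(1+2qN/(1-q^2))\,\rho^N\Delta$ (Theorem~\ref{thm:upper}). The minimizer need not be unique.
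\item \textbf{The exact optimal rate.} No randomized method with $N$ proximal calls to $f$ can guarantee an error below $\rho^N\Delta$, even if it knows $h$ completely. Hence the optimal rate is $\rho$ for every value of $\alpha/L\in(0,1)$ (Theorem~\ref{thm:minimax}).
\item \textbf{Unknown constants and multiple terms.} A method whose only input is the starting point achieves the same rate (Theorem~\ref{thm:free}). The results extend to $f(x)=g(Mx)$, which covers \eqref{eq:lasso} and sums of several nonsmooth terms (Corollary~\ref{cor:matrix}).
\end{enumerate}

\textbf{A contrast with smooth optimization.} For smooth strongly convex functions, the optimal rate is strictly slower than the Chebyshev rate for quadratics \cite{DT22}, and the heavy-ball method loses its acceleration outside the quadratic case \cite{GTD25}. Sharp nonsmooth problems behave differently. Linear equations already determine the worst-case rate, and a heavy-ball iteration attains it on the whole class.

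\textbf{Roadmap.} Section~\ref{sec:sota} discusses the closest earlier results. Section~\ref{sec:main} presents the algorithm and the theorems. The longer proofs are in Section~\ref{sec:proofs}.

\textbf{Notation.} The norm $\|\cdot\|$ is Euclidean and logarithms are natural. For $\mu>0$, the point $\prox_{\mu\varphi}(x)$ minimizes $\varphi(\cdot)+\|\cdot-x\|^2/(2\mu)$, and the minimum value is the Moreau envelope $\varphi_\mu(x)$. Thus $x^+=\prox_{\mu\varphi}(x)$ if and only if $x^+=x-\mu u$ for some $u\in\partial\varphi(x^+)$.

\section{State of the Art on Sharp Nonsmooth Optimization}\label{sec:sota}

\subsection{Smoothing, restarts and the Chebyshev rate}\label{sec:restart}
The envelope $f_\mu$ has a $(1/\mu)$-Lipschitz gradient and satisfies $f_\mu\le f\le f_\mu+\mu L^2/2$. A gradient step on it is a proximal step on $f$, since $x-\mu\nabla f_\mu(x)=\prox_{\mu f}(x)$. Smoothing methods apply an accelerated scheme to $f_\mu+h$.

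Started within distance $R$ of $X^\star$, the standard methods guarantee an error $\gamma LR/k$ after $k$ iterations. One has $\gamma=2$ for fixed smoothing and $\gamma=\sqrt3$ for adaptive smoothing \cite[(5) and (27)]{TD17}. The averaged Chambolle--Pock iterates allow any $\gamma>1$ \cite[Theorem~1]{CP11}. Under \eqref{eq:sharp}, a point with gap $\Delta$ lies within $R=\Delta/\alpha$ of $X^\star$, so $k$ iterations multiply the bound on the gap by $\gamma L/(\alpha k)$. The best restart period is $k\approx\e\gamma L/\alpha$, for a total of about
\[
\e\gamma\,\frac L\alpha\,\log\frac\Delta\varepsilon
\]
iterations. Already for linear equations accessed by matrix-vector products, no method has $\gamma<1/2$ \cite{Nem92}. This argument therefore cannot give the constant $1/2$ in Table~\ref{tab}.

The rate $\rho$ itself is familiar from linear problems. It is the rate of optimal successive over-relaxation \cite{You54}, and of the heavy-ball method on quadratics with condition number $q^{-2}$ \cite{Pol64}. For two subspaces with Friedrichs angle $\arcsin q$, it is attained by generalized alternating projections \cite{FG17}. Chebyshev acceleration of alternating projections has recently been studied for subspaces \cite{Bel26} and, locally, for smooth manifolds \cite{ZC26}. These analyses are spectral, and each step of those methods leaves the solutions fixed. Neither feature is available in \eqref{eq:problem}, where $f$ and $h$ usually have no common minimizer.

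\subsection{Coupling the smoothing parameter with the momentum}
Without a lower cutoff on the smoothing parameter, the method of \cite{RGM25} starts at $x_1=y_1$ and iterates
\begin{equation}\label{eq:rgm}
y_{k+1}=\prox_{\mu_{k+1}h}\big(\prox_{\mu_{k+1}f}(x_k)\big),\qquad x_{k+1}=y_{k+1}+m_k(y_{k+1}-y_k).
\end{equation}
Here $t_0,\mu_0>0$ and
\[
t_{k+1}=\frac{1+\sqrt{1+4t_k^2}}2,\qquad m_k=\frac{t_k-1}{t_{k+1}},\qquad \mu_k=\frac{\mu_{k-1}}{3t_k^2/t_{k-1}^2-1}.
\]
The function $f$ is called $\infty$-locally strongly convex at $x^\star$ if, for each $\sigma>0$, the function $f-\sigma\|\cdot\|^2$ is convex on some neighborhood of $x^\star$. Theorem~3.4 of \cite{RGM25} asserts that this property at a solution makes \eqref{eq:rgm} locally linearly convergent. The property is not sufficient.

\begin{proposition}[A counterexample]\label{prop:counter}
There is a convex Lipschitz function $f:\R\to\R$, $\infty$-locally strongly convex at its minimizer $0$, with the following property. For $h=0$, all $t_0,\mu_0>0$ and all $x_1=y_1\neq0$, the gap $F(y_k)-F^\star$ of \eqref{eq:rgm} is not $\mathcal O(r^k)$ for any $r<1$.
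\end{proposition}

The proof is in Section~\ref{sec:counter}. We therefore assume sharpness, the neighboring condition discussed in \cite[Remark~3.5]{RGM25} and invoked for the experiments there. We impose it on the sum $F$, so neither term has to be sharp by itself.

\section{Proposed Algorithm and Convergence Analysis}\label{sec:main}

\subsection{Algorithm}
In \eqref{eq:rgm}, the ratio $\mu_{k+1}/\mu_k$ tends to $1/2$ while the momentum tends to $1$. Algorithm~\ref{alg:main} keeps the idea of coupling these two numbers from \cite{RGM25}, and makes them equal. It also extrapolates before each of the two proximal steps, and it begins with a half step.

\begin{algorithm}[h]
\caption{Geometric smoothing with constant momentum}\label{alg:main}
\begin{algorithmic}
\State Input: $y_0\in\dom h$, scale $\eta>0$, momentum $\beta\in(0,1)$.
\State $\mu_1=(1+\beta)\eta$, \quad $x_1=\prox_{(\mu_1/2)f}(y_0)$
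\For{$k=1,2,\dots$}
\State $\mu_{k+1}=\beta\mu_k$, \quad $\zeta_k=(\mu_k+\mu_{k+1})/2$
\State $y_k=\prox_{\zeta_kh}\big(x_k+\beta(x_k-y_{k-1})\big)$
\State $x_{k+1}=\prox_{\mu_{k+1}f}\big(y_k+\beta(y_k-x_k)\big)$
\EndFor
\end{algorithmic}
\end{algorithm}

Computing $y_N$ takes $N$ proximal steps on each of $f$ and $h$, and no function values. We write
\begin{equation}\label{eq:kappa}
\kappa=\frac{1-\beta}{1+\beta},\qquad \psi(\beta)=\frac{\alpha^2}{\kappa^2}.
\end{equation}
The function $\psi$ is increasing and convex, with $\psi(\rho)=L^2$ and $\psi'(\rho)>0$. All our upper bounds follow from the next lemma, which is proved in Section~\ref{sec:gap}.

\begin{lemma}[Gap above a target level]\label{lem:gap}
Let $F$ be $\alpha$-sharp and let $\ell\in[F^\star,F(y_0)]$. If
\[
E:=2\big(F(y_0)-\ell\big)+\eta L^2\ <\ \eta\,\psi(\beta),
\]
then the iterates of Algorithm~\ref{alg:main} satisfy $F(y_k)-\ell\le E\beta^k$ for all $k\ge0$.
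\end{lemma}

\begin{theorem}[Global linear convergence]\label{thm:upper}
Let $F$ be $\alpha$-sharp with $0<\alpha<L$, and let $y_0\in\dom h$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=8mm]
\item For all $\beta\in(\rho,1)$, $\eta>0$ and $k\ge0$,
\begin{equation}\label{eq:master}
F(y_k)\le\max\Big\{F^\star,\ F(y_0)-\frac\eta2\big(\psi(\beta)-L^2\big)\Big\}+\eta\,\psi(\beta)\,\beta^k.
\end{equation}
In particular, if $F(y_0)-F^\star\le\frac\eta2(\psi(\beta)-L^2)$, then
\[
\alpha\dist(y_k,X^\star)\le F(y_k)-F^\star\le\eta\,\psi(\beta)\,\beta^k.
\]
\item Let $N\ge1$, and let $\Delta>0$ satisfy $F(y_0)-F^\star\le\Delta$. Choose
\[
\nu=1+\frac{2qN}{1-q^2},\qquad \kappa=q\Big(1-\frac1\nu\Big),\qquad \beta=\frac{1-\kappa}{1+\kappa},\qquad \eta=\frac{2(\nu-1)\Delta}{L^2}.
\]
Then $F(y_k)-F^\star\le2\e\,\nu\,\rho^k\Delta$ for all $0\le k\le N$.
\end{enumerate}
\end{theorem}

\begin{proof}
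(i) Let $0<D<\frac\eta2(\psi(\beta)-L^2)$ and $\ell=\max\{F^\star,F(y_0)-D\}$. Then $E\le2D+\eta L^2<\eta\psi(\beta)$, and Lemma~\ref{lem:gap} gives $F(y_k)\le\ell+\eta\psi(\beta)\beta^k$. Let $D$ increase to its upper limit.

(ii) Take $\ell=F^\star$. Then $E\le2\nu\Delta<2\nu^2\Delta/(\nu-1)=\eta\psi(\beta)$, so $F(y_k)-F^\star\le2\nu\Delta\beta^k$. Moreover,
\[
\log\frac\beta\rho=\int_\kappa^q\frac{2\,dt}{1-t^2}\le\frac{2q}{\nu(1-q^2)}\le\frac1N,
\]
so $\beta^k\le\e\rho^k$ for $k\le N$.
\end{proof}

Part (i) contains both a local and a global statement. For any fixed $\eta$, the convergence is linear from every point of an explicit sublevel set. For any fixed $y_0$, it is linear once $\eta$ is large enough.

We next show that $\rho$ cannot be improved. Let $\mathcal P(\alpha,L,\Delta)$ be the class of instances $(f,h,y_0)$ of \eqref{eq:problem}, in all dimensions, for which $F$ is $\alpha$-sharp and $F(y_0)-F^\star\le\Delta$. A \emph{call} at $(x,\mu)$ returns $\prox_{\mu f}(x)$, together with the values of $f$ at that point and at $x$. An \emph{$N$-call method} is given $\alpha,L,\Delta,y_0$ and the entire function $h$. It makes at most $N$ calls and outputs a point $\hat y$. Its queries and output may be arbitrary measurable functions of the earlier answers and of a random seed. Define
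\[
\mathcal R_N=\inf_{N\text{-call methods}}\ \ \sup_{\mathcal P(\alpha,L,\Delta)}\ \mathbb E\big[F(\hat y)-F^\star\big].
\]

\begin{theorem}[Exact optimal rate]\label{thm:minimax}
For all $0<\alpha<L$, $\Delta>0$ and $N\ge1$,
\begin{equation}\label{eq:minimax}
\frac{2\rho^N}{1+\rho^{2N}}\,\Delta\ \le\ \mathcal R_N\ \le\ 2\e\Big(1+\frac{2qN}{1-q^2}\Big)\rho^N\Delta.
\end{equation}
In particular,
\[
\lim_{N\to\infty}\mathcal R_N^{1/N}=\frac{L-\alpha}{L+\alpha}.
\]
The lower bound already holds on instances with a unique minimizer.
\end{theorem}

The upper bound is Theorem~\ref{thm:upper}(ii), and the lower bound is proved in Section~\ref{sec:lower}. For fixed $q$ and $\varepsilon\to0$, the number of calls that is necessary and sufficient for accuracy $\varepsilon$ is therefore
\[
\frac{\log(\Delta/\varepsilon)+\mathcal O(\log\log(\Delta/\varepsilon))}{\log(1/\rho)}.
\]
Since $\log(1/\rho)=2q+\mathcal O(q^3)$, this gives the constant $1/2$ in Table~\ref{tab}.

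The tuning in Theorem~\ref{thm:upper}(ii) uses $\alpha$, $L$, $\Delta$ and $N$. With occasional evaluations of $F$, none of them is needed. Let $\A(y;\eta,\beta,k)$ denote the point $y_k$ of Algorithm~\ref{alg:main} started at $y_0=y$. For an integer $i\ge2$, we say that a pair $(y,\delta)$ \emph{passes test $i$} if
\[
F\big(\A(y;\delta,1-1/i,i^2)\big)\ \ge\ F(y)-\delta.
\]
The test tries to refute the claim that the gap at $y$ is at most $\delta$. Algorithm~\ref{alg:free} uses it to search for the momentum. Guessing constants and checking them against the observed decrease is a standard device in restart schemes \cite{RdA20,RG22}. Here tests and wrong guesses must take a vanishing fraction of the work.

\begin{algorithm}[h]
\caption{Parameter-free version}\label{alg:free}
\begin{algorithmic}
\State Input: $y_0\in\dom h$. Set $y=y_0$ and $\delta=1$.
\For{stage $i=2,3,\dots$}
\While{$(y,\delta)$ fails test $i$} $\delta\gets2\delta$
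\EndWhile
\State $\beta\gets1/i$
\For{trial $j=1,\dots,i^2$}
\State $y^+=\A(y;i^2\delta,\beta,i^3)$, \quad $\delta^+=i^3\beta^{i^3}\delta$
\If{$(y^+,\delta^+)$ passes test $i$}
\State accept: $\delta\gets\delta^+$, and $y\gets y^+$ if $F(y^+)\le F(y)$
\Else
\State reject: $\beta\gets\min\{\beta+1/i,\ 1-1/i\}$
\EndIf
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Unknown constants]\label{thm:free}
For all $0<\alpha<L$ and $\Delta>0$ there is a constant $C=C(\alpha,L,\Delta)$ with the following property. On every instance in $\mathcal P(\alpha,L,\Delta)$ and for every $N\ge1$, the point $y$ held by Algorithm~\ref{alg:free} after $N$ iterations of Algorithm~\ref{alg:main}, tests included, satisfies
\[
F(y)-F^\star\le\exp\big(CN^{5/6}\big)\,\rho^N.
\]
\end{theorem}

\begin{proof}
All implied constants depend only on $\alpha,L,\Delta$. A pair with $F(y)-F^\star\le\delta$ passes every test. There is also an index $i_0=i_0(\alpha,L)$ such that the following two statements hold for $i\ge i_0$.

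(a) \emph{If $(y,\delta)$ passes test $i$, then $F(y)-F^\star\le2\delta$.} For large $i$, the number $\psi(1-1/i)=\alpha^2(2i-1)^2$ is at least $L^2+4$ and less than $\e^i$. Also $(1-1/i)^{i^2}\le\e^{-i}$. If $F(y)-F^\star>2\delta$, then \eqref{eq:master} shows that the test produces a value below $F(y)-2\delta+\delta$, so the pair fails.

(b) \emph{If $F(y)-F^\star\le2\delta$ and $\beta\in[\rho+1/i,\rho+2/i]$, then the trial is accepted.} For large $i$, every such $\beta$ satisfies $\beta\le1-1/i$, $\psi(\beta)\le i$ and $i^2(\psi(\beta)-L^2)\ge i\psi'(\rho)\ge4$. Then \eqref{eq:master} with $\eta=i^2\delta$ gives $F(y^+)-F^\star\le\delta^+$.

The gap at $y$ never exceeds $\Delta$, so the while loop stops at the latest when $\delta\ge\Delta$. Each trial changes $\delta$ by a factor that is bounded above, and away from zero, in terms of $i$. Hence the total length of the stages up to $i_0$, and the value of $\delta$ at their end, are $\mathcal O(1)$. By (a), the inequality $F(y)-F^\star\le2\delta$ holds from then on.

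Consider a stage $i>i_0$. Its while loop doubles $\delta$ at most once. By (b), $\beta$ never exceeds $\rho+2/i$, and at most $i$ trials are rejected. A trial costs $i^3+i^2$ iterations including its test, and there are $i^2$ trials. So the number $J$ of trials accepted during the first $t$ iterations of the stage satisfies $J\le i^2$ and $Ji^3\ge t-\mathcal O(i^4)$. Each accepted trial multiplies $\delta$ by at most
\[
i^3(\rho+2/i)^{i^3}\le\rho^{i^3}\exp(\mathcal O(i^2)).
\]
The first $t$ iterations of the stage thus multiply $\delta$ by at most $\rho^t\exp(\mathcal O(i^4))$.

If iteration $N$ lies in stage $i>i_0$, multiplying these bounds gives $\delta\le\rho^N\exp(\mathcal O(i^5))$. Stage $j$ has at least $j^5$ iterations, so $i=\mathcal O(N^{1/6})$. Enlarging $C$ covers the stages up to $i_0$.
\end{proof}

In \eqref{eq:lasso}, the proximal operator of the loss is cheap only before composition with the matrix. We handle this with the lifting that O'Connor and Vandenberghe \cite{OV20} used to relate primal-dual and Douglas--Rachford splitting.

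\begin{corollary}[Composition with a matrix]\label{cor:matrix}
Let $f(x)=g(Mx)$, where $g$ is convex and $L$-Lipschitz and $\|M\|\le1$. In Algorithm~\ref{alg:main}, replace the steps on $f$ by
\begin{equation}\label{eq:matrix}
\begin{aligned}
\hat w_k&=My_k+\beta(My_k-w_k),\qquad w_{k+1}=\prox_{\mu_{k+1}g}(\hat w_k),\\
x_{k+1}&=y_k+\beta(y_k-x_k)-M^\top(\hat w_k-w_{k+1}),
\end{aligned}
\end{equation}
where for $k=0$ we use $x_0=y_0$, $w_0=My_0$, and $\mu_1/2$ in place of $\mu_1$. Then Theorems~\ref{thm:upper} and~\ref{thm:free} remain valid. The bounds \eqref{eq:minimax} hold for methods that know $g$ and $h$ and make at most $N$ products with each of $M$ and $M^\top$.
\end{corollary}

\begin{proof}
Let $B=[\,M\ \ (I-MM^\top)^{1/2}\,]$, so that $BB^\top=I$. For $\tilde x=(x,x')$, put $\tilde f(\tilde x)=g(B\tilde x)$. Put $\tilde h(\tilde x)=h(x)$ if $x'=0$, and $\tilde h(\tilde x)=+\infty$ otherwise. Then $\tilde f$ is $L$-Lipschitz, and $\tilde f+\tilde h$ is $\alpha$-sharp and equals $F(x)$ at $(x,0)$. Since $BB^\top=I$,
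\begin{equation}\label{eq:liftprox}
\prox_{\mu\tilde f}(\tilde x)=\tilde x-B^\top\big(B\tilde x-\prox_{\mu g}(B\tilde x)\big).
\end{equation}
Run Algorithm~\ref{alg:main} on $(\tilde f,\tilde h)$ from $(y_0,0)$. Its iterates have the form $\tilde y_k=(y_k,0)$ and $\tilde x_k=(x_k,x_k')$. By \eqref{eq:liftprox}, they satisfy \eqref{eq:matrix} with $w_k=B\tilde x_k$. This proves the upper bounds. The lower bound is proved in Section~\ref{sec:lower}.
\end{proof}

The condition $\|M\|\le1$ is only a normalization. For \eqref{eq:lasso}, one takes $M=A/\|A\|$ and $L=\sqrt m\,\|A\|$. A sum of several terms $g_j(M_jx)$ is covered by stacking the matrices, in which case the proximal operator of $g$ splits into blocks.

\begin{remark}[Local sharpness suffices]
Suppose the inequality in \eqref{eq:sharp} is known only within some positive distance of $X^\star$. Given $x$, let $x^\star$ be its projection onto $X^\star$. For small $t>0$, convexity gives
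\[
t\big(F(x)-F^\star\big)\ge F\big(x^\star+t(x-x^\star)\big)-F^\star\ge\alpha t\|x-x^\star\|.
\]
So \eqref{eq:sharp} holds everywhere, with the same $\alpha$.
\end{remark}

\subsection{Further discussion, limitations, and open questions}\leavevmode

\textbf{Why summable steps suffice.} Geometric steps have a finite sum, so the method could stall, a risk pointed out in \cite{RGM25}. To rule this out, we multiply the error at iteration $k$ by $\beta^{-k}$. Because the momentum equals the shrinkage factor, the rescaled errors obey a recursion with constant coefficients and constant steps. This recursion has a nonincreasing energy, whose quadratic part is indefinite. When $\beta>\rho$, sharpness creates an energy barrier at a fixed rescaled distance from the solutions, and the iterates cannot cross it. The reasoning is modeled on the potential well method for nonlinear wave equations \cite{PS75}.

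\textbf{Problems that may not be sharp.} Algorithm~\ref{alg:free} is well defined without \eqref{eq:sharp}. Suppose a fixed fraction $\theta\in(0,1)$ of the work is given to an independent run of \cite{TD17}, and the better point is returned. The result is one method with error $\mathcal O(1/N)$ on every instance of \eqref{eq:problem}, and with linear rate $\rho^{1-\theta}$ on the sharp ones.

\textbf{Limitations.} The two sides of \eqref{eq:minimax} differ by a factor of order $N$. This does not affect the rate, but we do not know whether the factor can be removed. The lower bound uses dimensions that grow with $N$, so it does not exclude faster methods in a fixed dimension. Algorithm~\ref{alg:free} is designed for a short proof, and its lower-order term is not optimized. We report no numerical experiments.

\section{Technical Proofs}\label{sec:proofs}

\subsection{The gap above a target level}\label{sec:gap}
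We prepare the proof of Lemma~\ref{lem:gap} with two lemmas about an energy function. For $z\in\dom h$ and weights $a,b>0$, define
\begin{align*}
Q(P,S)&=\|S-P\|^2-\kappa^2\|S\|^2=\|P\|^2-2\langle P,S\rangle+(1-\kappa^2)\|S\|^2,\\
\V_z(a,x;b,y)&=Q\big(a(x-z),b(y-z)\big)+2\eta\big[a\big(f(x)-f(z)\big)+b\big(h(y)-h(z)\big)\big].
\end{align*}
Along the iterations we use the weights
\[
b_k=\beta^{-k},\qquad a_k=(1-\kappa)b_k=(1+\kappa)b_{k-1}.
\]
Since $(1+\kappa)(1+\beta)=2$, the steps of Algorithm~\ref{alg:main} satisfy
\begin{equation}\label{eq:steps}
a_k\mu_k=(1-\kappa^2)\,b_k\zeta_k=2\eta\qquad(k\ge1).
\end{equation}

\begin{lemma}[Energy decrease]\label{lem:energy}
For every $z\in\dom h$ and $k\ge1$,
\[
\V_z(a_k,x_k;b_k,y_k)\le\V_z(a_k,x_k;b_{k-1},y_{k-1})\le2\eta\big(F(y_0)-F(z)\big).
\]
\end{lemma}

\begin{proof}
Let $\varphi$ be convex, $u\in\partial\varphi(x')$ and $a'\ge a\ge0$. Add the subgradient inequalities at $x'$ for the points $z$ and $x$, with weights $a'-a$ and $a$. This gives
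\begin{equation}\label{eq:conv}
a'\big(\varphi(x')-\varphi(z)\big)-a\big(\varphi(x)-\varphi(z)\big)\le\big\langle u,\ a'(x'-z)-a(x-z)\big\rangle.
\end{equation}
Put $P_k=a_k(x_k-z)$ and $S_k=b_k(y_k-z)$. For $k\ge1$, the proximal steps read
\[
y_k=(1+\beta)x_k-\beta y_{k-1}-\zeta_kv_k,\qquad x_{k+1}=(1+\beta)y_k-\beta x_k-\mu_{k+1}u_{k+1},
\]
with $v_k\in\partial h(y_k)$ and $u_{k+1}\in\partial f(x_{k+1})$. Subtract $z$, and multiply the two equations by $(1-\kappa^2)b_k$ and $a_{k+1}$, respectively. By \eqref{eq:steps},
\[
(1-\kappa^2)(S_k+S_{k-1})-2P_k=-2\eta v_k,\qquad P_{k+1}+P_k-2S_k=-2\eta u_{k+1}.
\]
Taking inner products with $S_k-S_{k-1}$ and $P_{k+1}-P_k$ yields
\begin{align*}
Q(P_k,S_k)-Q(P_k,S_{k-1})&=-2\eta\langle v_k,S_k-S_{k-1}\rangle,\\
Q(P_{k+1},S_k)-Q(P_k,S_k)&=-2\eta\langle u_{k+1},P_{k+1}-P_k\rangle.
\end{align*}
The weights increase with $k$. Applying \eqref{eq:conv} to $h$ and to $f$ therefore gives
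\[
\V_z(a_{k+1},x_{k+1};b_k,y_k)\le\V_z(a_k,x_k;b_k,y_k)\le\V_z(a_k,x_k;b_{k-1},y_{k-1}).
\]

It remains to bound the first term of this chain. The half step gives $x_1=y_0-(\mu_1/2)u_1$ with $u_1\in\partial f(x_1)$. Since $a_1=1+\kappa$ and $b_0=1$, we have $P_1-S_0=\kappa S_0-\eta u_1$, and hence
\[
Q(P_1,S_0)=\eta^2\|u_1\|^2-2\eta\kappa\langle u_1,S_0\rangle.
\]
By \eqref{eq:conv} with $(a',x')=(a_1,x_1)$ and $(a,x)=(1,y_0)$,
\[
a_1\big(f(x_1)-f(z)\big)\le f(y_0)-f(z)+\kappa\langle u_1,S_0\rangle-\eta\|u_1\|^2.
\]
The inner products cancel, and $\V_z(a_1,x_1;b_0,y_0)\le2\eta(F(y_0)-F(z))-\eta^2\|u_1\|^2$.
\end{proof}

The bound in Lemma~\ref{lem:energy} depends on $z$ only through $F(z)$. This is the purpose of the half step, and it will allow us to change the comparison point freely.

\begin{lemma}[Energy controls the gap]\label{lem:coercive}
If $0<a\le b$ and $y,z\in\dom h$, then for every $x$,
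\[
\V_z(a,x;b,y)\ge2\eta b\big(F(y)-F(z)\big)-\kappa^2b^2\|y-z\|^2-\eta^2L^2.
\]
\end{lemma}

\begin{proof}
Let $w=z+(a/b)(x-z)$ and $p=b\|y-w\|=\|b(y-z)-a(x-z)\|$. The point $w$ lies between $z$ and $x$. By convexity and Lipschitz continuity,
\[
a\big(f(x)-f(z)\big)\ge b\big(f(w)-f(z)\big)\ge b\big(f(y)-f(z)\big)-Lp.
\]
Insert this into the definition of $\V_z$ and use $p^2-2\eta Lp\ge-\eta^2L^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
\emph{Step 1: the sublevel set.} The set $Z=\{F\le\ell\}$ is nonempty, closed and convex. Let $y\in\dom h\setminus Z$, and let $z$ be its projection onto $Z$. We claim that
\begin{equation}\label{eq:level}
F(z)=\ell,\qquad F(y)-\ell\ge\alpha\|y-z\|.
\end{equation}
If $F(z)<\ell$, convexity would give points of $Z$ on the segment $[z,y]$ that are closer to $y$. This proves the equality. For the inequality, let $x^\star$ be the projection of $y$ onto $X^\star$, and let $t=(F(y)-\ell)/(F(y)-F^\star)\in(0,1]$. The point $y+t(x^\star-y)$ lies in $Z$. By \eqref{eq:sharp}, its distance from $y$ is at most $(F(y)-\ell)/\alpha$.

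Now put
\[
s_k=b_k\dist(y_k,Z),\qquad \bar s=\frac{\eta\alpha}{\kappa^2}.
\]
The hypothesis of the lemma says that $\eta E<\kappa^2\bar s^{\,2}$. We prove by induction that $s_k<\bar s$ for all $k$. For $k=0$, \eqref{eq:level} gives $s_0\le(F(y_0)-\ell)/\alpha\le E/(2\alpha)<\bar s$. Fix $k\ge1$ and assume $s_{k-1}<\bar s$.

\emph{Step 2: the barrier.} For $\lambda\in[0,1]$, define
\[
b(\lambda)=(1-\lambda)b_{k-1}+\lambda b_k,\qquad
y(\lambda)=\frac{(1-\lambda)b_{k-1}y_{k-1}+\lambda b_ky_k}{b(\lambda)}\in\dom h,
\]
and $s(\lambda)=b(\lambda)\dist(y(\lambda),Z)$. The function $s$ is continuous, with $s(0)=s_{k-1}$ and $s(1)=s_k$. Let $\lambda_0=(1-\kappa)/2$. Then $b(\lambda_0)=a_k$, so $b(\lambda)\ge a_k$ on $[\lambda_0,1]$.

Fix $\lambda\in[\lambda_0,1]$ with $s(\lambda)>0$. Let $z$ be the projection of $y(\lambda)$ onto $Z$, and put
\[
d(\lambda)=b_k(y_k-z)-b_{k-1}(y_{k-1}-z).
\]
The function $h$ is convex, and $Q(P,\cdot)$ is the sum of $(1-\kappa^2)\|\cdot\|^2$ and an affine function. Hence
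\begin{align*}
&\V_z\big(a_k,x_k;b(\lambda),y(\lambda)\big)+(1-\kappa^2)\lambda(1-\lambda)\|d(\lambda)\|^2\\
&\qquad\le(1-\lambda)\V_z(a_k,x_k;b_{k-1},y_{k-1})+\lambda\V_z(a_k,x_k;b_k,y_k)\ \le\ 2\eta\big(F(y_0)-\ell\big),
\end{align*}
where the last step uses Lemma~\ref{lem:energy} and $F(z)=\ell$. Since $a_k\le b(\lambda)$, Lemma~\ref{lem:coercive} applies to the first term and gives
\begin{equation}\label{eq:well}
(1-\kappa^2)\lambda(1-\lambda)\|d(\lambda)\|^2+2\eta\,b(\lambda)\big(F(y(\lambda))-\ell\big)-\kappa^2s(\lambda)^2\le\eta E.
\end{equation}
By \eqref{eq:level}, the middle term is at least $2\eta\alpha s(\lambda)=2\kappa^2\bar s\,s(\lambda)$. With $\eta E<\kappa^2\bar s^{\,2}$, we obtain
\begin{equation}\label{eq:barrier}
(1-\kappa^2)\lambda(1-\lambda)\|d(\lambda)\|^2<\kappa^2\big(s(\lambda)-\bar s\big)^2.
\end{equation}
Consequently $s(\lambda)\ne\bar s$ for all $\lambda\in[\lambda_0,1]$.

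\emph{Step 3: the barrier is not crossed on $[0,\lambda_0]$.} Suppose that $s(\lambda_0)>\bar s$. Let $z$ be the projection of $y(\lambda_0)$ onto $Z$, and let $u$ be the unit vector in the direction $y(\lambda_0)-z$. Then $\langle u,z'-z\rangle\le0$ for all $z'\in Z$, and so $\langle u,y_{k-1}-z\rangle\le\dist(y_{k-1},Z)$. It follows that
\[
\lambda_0\|d(\lambda_0)\|\ge\big\langle u,\ b(\lambda_0)(y(\lambda_0)-z)-b_{k-1}(y_{k-1}-z)\big\rangle\ge s(\lambda_0)-s_{k-1}>s(\lambda_0)-\bar s.
\]
On the other hand, $(1-\kappa^2)\lambda_0(1-\lambda_0)=(1+\kappa)^2\lambda_0^2$, so \eqref{eq:barrier} gives
\[
\lambda_0\|d(\lambda_0)\|<\frac{\kappa}{1+\kappa}\big(s(\lambda_0)-\bar s\big).
\]
This is a contradiction, so $s(\lambda_0)<\bar s$. By Step~2 and the intermediate value theorem, $s_k=s(1)<\bar s$. The induction is complete.

\emph{Step 4: conclusion.} The assertion is clear if $k=0$ or $y_k\in Z$. Otherwise let $G=b_k(F(y_k)-\ell)$, so that $G\ge\alpha s_k$. Then $\kappa^2s_k^2\le\kappa^2\bar s\,s_k=\eta\alpha s_k\le\eta G$. Inequality \eqref{eq:well} at $\lambda=1$ now gives $2\eta G-\eta G\le\eta E$. This is $F(y_k)-\ell\le E\beta^k$.
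\end{proof}

\subsection{The lower bound}\label{sec:lower}
The reduction to an extremal polynomial problem is due to Nemirovsky \cite{Nem92}. Treating randomized methods by random rotations and eigenvalues of high multiplicity follows the block Krylov technique of \cite{CDLLN24}; see \cite{DEM26} for linear systems. We adapt these ideas to proximal calls, with no loss in the number of calls.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:minimax}]
\emph{Step 1: a polynomial inequality.} For $i=0,\dots,N$, let
\[
\lambda_i=\frac{1+q^2}2-\frac{1-q^2}2\cos\frac{i\pi}N\in[q^2,1],\qquad \omega_i=\prod_{j\ne i}\frac{\lambda_j}{\lambda_j-\lambda_i}.
\]
Lagrange interpolation gives $p(0)=\sum_i\omega_ip(\lambda_i)$ for every polynomial $p$ of degree at most $N$. The weight $\omega_i$ has sign $(-1)^i$. With $T_N$ the Chebyshev polynomial, $T_N((1+q^2-2\lambda)/(1-q^2))$ equals $(-1)^i$ at $\lambda=\lambda_i$. Therefore
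\[
\Omega:=\sum_i|\omega_i|=T_N\Big(\frac{1+q^2}{1-q^2}\Big)=\frac{\rho^N+\rho^{-N}}2.
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:poly}
\sum_i|\omega_i|\,p(\lambda_i)^2\ge\frac1\Omega\qquad\text{whenever }\deg p\le N\text{ and }p(0)=1.
\end{equation}

\emph{Step 2: the instances.} Fix $d>2N+1$, and split $\R^{d(N+1)}$ into $N+1$ blocks of size $d$. Let $\Sigma$ and $\Gamma$ multiply block $i$ by $\sqrt{\lambda_i}$ and $\sqrt{1-\lambda_i}$, respectively. Fix a vector $c$ whose blocks satisfy $\|c_i\|^2=(\Delta/L)^2|\omega_i|/\Omega$. Let $U$ and $U'$ be independent, uniformly distributed orthogonal matrices. On pairs $(x,x')$, define
\[
f(x,x')=L\|\Sigma Ux+\Gamma U'x'-c\|,\qquad h(x,x')=\begin{cases}0,&x'=0,\\+\infty,&x'\neq0,\end{cases}\qquad y_0=0.
\]
The matrix $B=[\,\Sigma U\ \ \Gamma U'\,]$ satisfies $BB^\top=I$, so $f$ is $L$-Lipschitz. We have $F(x,0)=L\|\Sigma Ux-c\|$ and $\Sigma\succeq qI$. Hence $F$ is $\alpha$-sharp and has a unique minimizer, with $F^\star=0$ and $F(y_0)=\Delta$. The function $h$ does not depend on $U$ or $U'$.

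By \eqref{eq:liftprox}, the answer to a call at $(x,x')$ is determined by the query, the residual $r=\Sigma Ux+\Gamma U'x'-c$, and $B^\top r$. It can thus be computed from the four products
\begin{equation}\label{eq:products}
Ux,\qquad U'x',\qquad U^\top(\Sigma r),\qquad U'^\top(\Gamma r).
\end{equation}
Fix a method and its random seed. We may assume that it makes exactly $N$ calls. We may also assume that its output has the form $(\hat x,0)$, since any other output has infinite error. One last product $U\hat x$ determines the error.

\emph{Step 3: revealing the rotations gradually.} At any moment, let $H$ be the span of the vectors $Ux$ computed so far and of the vectors $w$ for which $U^\top w$ has been computed. Define $H'$ in the same way for $U'$. Multiplying $U$ on the left by an orthogonal map that fixes $H$ pointwise changes none of the earlier products. The conditional law of $U$ given the past is therefore invariant under these maps.

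For a new product $Ux$, the component in $H$ and the length of the component in $H^\perp$ are determined by the past. By the invariance, the direction of the latter component is uniform on the unit sphere of $H^\perp$. We may generate this direction by projecting a fresh standard Gaussian vector $\xi$ onto $H^\perp$ and normalizing, and this does not change the joint law of the products. With this construction, a product $Ux$ enlarges $H$ at most by $\xi$, and a product $U^\top w$ enlarges it by $w$. The same holds for $U'$ and $H'$. In total we use $2N+1$ independent Gaussian vectors.

Let $W_i\subset\R^d$ be the span of the $i$-th blocks of these Gaussian vectors, and let $W=W_0\times\dots\times W_N$. The space $W$ contains all the Gaussian vectors and is invariant under $\Sigma$ and $\Gamma$.

\emph{Step 4: the Krylov structure.} Let $\K_0=\{0\}$ and $\K_k=\spn\{c,\Sigma^2c,\dots,\Sigma^{2k-2}c\}$. We claim that after $k$ calls,
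\begin{equation}\label{eq:krylov}
H\subset\Sigma\K_k+W,\qquad H'\subset\Gamma\K_k+W.
\end{equation}
This is clear for $k=0$. If it holds after $k$ calls, it still holds after the first two products in \eqref{eq:products} of the next call. Since $\Gamma^2=I-\Sigma^2$, the residual of that call satisfies
\[
r\in\Sigma^2\K_k+\Gamma^2\K_k+\spn\{c\}+W\subset\K_{k+1}+W.
\]
The last two products add $\Sigma r$ to $H$ and $\Gamma r$ to $H'$. This proves \eqref{eq:krylov} for $k+1$.

It follows that $U\hat x\in\Sigma\K_N+W$. Hence $c-\Sigma U\hat x\in p(\Sigma^2)c+W$ for some polynomial $p$ with $\deg p\le N$ and $p(0)=1$.

\emph{Step 5: conclusion.} Let $\tau=\max_i\big(1-\dist(c_i,W_i)^2/\|c_i\|^2\big)\in[0,1]$. By Step~4 and \eqref{eq:poly},
\[
F(\hat x,0)^2\ge L^2\sum_ip(\lambda_i)^2\dist(c_i,W_i)^2\ge(1-\tau)\frac{\Delta^2}{\Omega^2}.
\]
Each $W_i$ is a uniformly distributed subspace of $\R^d$ of dimension $2N+1$, so $\mathbb E\tau\le(N+1)(2N+1)/d$. Using $\sqrt{1-\tau}\ge1-\tau$, we get
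\[
\mathbb E\big[F(\hat x,0)-F^\star\big]\ge\Big(1-\frac{(N+1)(2N+1)}d\Big)\frac\Delta\Omega.
\]
This holds for every seed. After averaging over the seed, some fixed pair $(U,U')$ satisfies the same bound. Letting $d\to\infty$ gives $\mathcal R_N\ge\Delta/\Omega=2\rho^N\Delta/(1+\rho^{2N})$.
\end{proof}

\begin{proof}[Proof of the lower bound in Corollary~\ref{cor:matrix}]
With the same notation, take $M=U'^\top\Sigma U$, $g=L\|\cdot-U'^\top c\|$, $h=0$ and $y_0=0$. Then $F(x)=L\|\Sigma Ux-c\|$. Revealing $g$ amounts to the product $U'^\top c$, after which $H'=\K_1$. We claim that after $k$ products with $M^\top$,
\[
H\subset\Sigma\K_k+W,\qquad H'\subset\K_{k+1}+W.
\]
A product $Mx$ enlarges $H$ at most by a Gaussian vector, and it adds $\Sigma Ux\in\Sigma^2\K_k+W$ to $H'$. It therefore preserves both inclusions. A product $M^\top w$ enlarges $H'$ at most by a Gaussian vector, and it adds $\Sigma U'w\in\Sigma\K_{k+1}+W$ to $H$. This proves the claim. Again at most $2N+1$ Gaussian vectors are used, and $U\hat x\in\Sigma\K_N+W$. Step~5 applies without change.
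\end{proof}

\subsection{The counterexample}\label{sec:counter}
\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Let $f$ be the even $C^1$ function with $f(0)=0$ and
\[
f'(x)=x\log(1/x)\quad(0<x\le\e^{-2}),\qquad f'(x)=2\e^{-2}\quad(x\ge\e^{-2}).
\]
On $(0,\e^{-2})$ we have $f''(x)=\log(1/x)-1\ge1$, and $f''(x)\to\infty$ as $x\to0$. So $f$ is convex, Lipschitz and $\infty$-locally strongly convex at $0$, and $f(x)\ge x^2/2$ near $0$.

The parameters in \eqref{eq:rgm} satisfy $m_k>0$ for $k\ge1$, $m_k\to1$, and $\mu_k\le2^{-k}\mu_0$. With $h=0$, the iteration can be solved backwards:
\begin{equation}\label{eq:back}
m_ky_k=(1+m_k)y_{k+1}-y_{k+2}-\mu_{k+2}f'(y_{k+2}).
\end{equation}
Let $Y_k=(y_k,y_{k+1})^\top$. By \eqref{eq:back}, $Y_{k+1}=0$ implies $Y_k=0$. Since $y_1\ne0$, every $Y_k$ is nonzero.

Suppose that $f(y_k)$ tends to zero geometrically. Then so does $\|Y_k\|$. Since $|f'(x)|=\mathcal O(|x|^{2/3})$, equation \eqref{eq:back} gives $\|Y_k\|=\mathcal O(\|Y_{k+1}\|^{2/3})$. The numbers $\tau_k=\log(1/\|Y_k\|)$ thus satisfy $\tau_{k+1}\le\frac32\tau_k+\mathcal O(1)$, and so $\tau_k=\mathcal O((3/2)^k)$. By monotonicity of $f'$, for large $k$,
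\[
\mu_{k+2}|f'(y_{k+2})|\le2^{-k}\mu_0\,\tau_{k+1}\|Y_{k+1}\|=o(\|Y_{k+1}\|).
\]
Equation \eqref{eq:back} therefore becomes
\[
Y_k=\begin{pmatrix}2&-1\\1&0\end{pmatrix}Y_{k+1}+o(\|Y_{k+1}\|).
\]
The matrix has spectral radius $1$. For each $\varepsilon>0$, there is thus a norm $|\cdot|_\varepsilon$ on $\R^2$ in which $|Y_k|_\varepsilon\le(1+\varepsilon)|Y_{k+1}|_\varepsilon$ for all large $k$. Since $Y_k\neq0$, it follows that $\liminf_k\|Y_k\|^{1/k}\ge1$. This contradicts geometric decay.
\end{proof}

\end{document}
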